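# THE OPTIMAL COST OF EXACT SIMULATION UNDER THE BESKOS–ROBERTS CONDITION

Claude

*Autonomous unpublished manuscript*

Let $X$ solve the scalar equation $dX_t=\alpha(X_t)\,dt+dB_t$, where $\alpha\in C^1$, $k_1\le(\alpha^2+\alpha')/2\le k_2$ and $k_2>0$. The Exact Algorithm of Beskos and Roberts draws $X_l$ using $O(1+lR)$ points, where $R=k_2-k_1$. We consider all algorithms that, like theirs, use point values of $\alpha$, $\alpha'$ and the primitive of $\alpha$. The least worst-case expected cost turns out to be of order $1+lk_2\min\{1,R/k_2\}^4$. It is attained by an exact rejection sampler, and it cannot be reduced by allowing a total variation error of $1/4$. We also find the optimal cost for hitting times when $\alpha>0$ and $k_1\ge k_2/2$, and for small-noise equations whose drift is bounded, Lipschitz and bounded away from zero.

**1. Introduction.** Let $B$ be a scalar Brownian motion and consider

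$$(1)\qquad dX_t=\alpha(X_t)\,dt+dB_t,\qquad X_0=0.$$

Write $A(z)=\int_0^z\alpha$ and $V=(\alpha^2+\alpha')/2$. The Exact Algorithm of Beskos and Roberts [5] uses values of $A$ to propose the endpoint of a Brownian path, and values of $V$ to accept or reject the path. Its main assumption, which we take in the following form, is that $V$ is bounded.

CONDITION 1. *The drift is continuously differentiable and $k_1\le V\le k_2$ on $\mathbf R$, where $k_2>0$ and $k_1\in[-\infty,k_2]$ are known.*

Put $R=k_2-k_1$. For finite $R$, Proposition 6 of [5] bounds by $e^2\lceil lR\rceil$ the expected number of points needed to reach time $l$. We ask whether $lR$ measures the difficulty of drawing $X_l$, or only the cost of that method. Theorem 1 shows that the optimal cost is, up to absolute constants,

$$(2)\qquad 1+l\,k_2\,\rho^4,\qquad \rho=\min\{1,R/k_2\}.$$

Over long horizons, then, the bound of [5] has the best possible order exactly when $R$ is comparable with $k_2$. For smaller $R$ the cost per unit time can be reduced by the factor $(R/k_2)^3$, and for larger $R$ by the factor $k_2/R$.

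The exponent 4 has a simple heuristic explanation. If $\alpha=1+\delta$ with $|\delta|\le\eta$, the time needed to travel a distance $T$ is roughly $\int 1/\alpha\approx T-\int\delta+\int\delta^2$. Two values of $A$ give the linear term. The quadratic term has size $\eta^2T$, which stays below the noise $\sqrt T$ until $T\approx\eta^{-4}$. Our main task is to take a step of that length exactly, at bounded cost. The steps of [5] have length of order $\eta^{-1}$.

Later versions of the Exact Algorithm use Poisson thinning [2] and local bounds on $V$ [3]. Their tests still examine the path at a rate given by the range of $V$. Herrmann and Zucca [8] developed the corresponding method for hitting times. The closest optimality result that we know is that of Blanchet, Jin and Liu [6]. For uniformly elliptic multivariate diffusions with fixed bounds on the coefficients and their derivatives, they prove that linear growth in the horizon is optimal among exact algorithms that evaluate the coefficients. Their constants depend on those bounds, and their model does not supply $A$. In the scalar setting, (2) gives the joint dependence on the horizon and both bounds. Our lower bound also covers approximate algorithms with access to $A$.

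Section 2 sets out the cost model and the form of rejection sampling that we use. Section 3 constructs the long step and Section 4 proves (2). In Section 5 we show that, for the drifts specified there, an equation with noise level $\varepsilon$ has optimal cost of order $\varepsilon^{-2/5}$. Section 6 treats hitting times and Section 7 concludes. The longer proofs are collected in the Appendix.

**2. Rejection sampling with estimated densities.** An algorithm knows the parameters of a class of drifts, and learns about the drift only by evaluating $A$, $\alpha$ and $\alpha'$ at points of its choice. It pays one unit for each evaluation, real arithmetic operation, comparison, elementary function, uniform or Gaussian draw, memory access and output. *Cost* always means expected cost. The *optimal cost* is the infimum, over algorithms that are exact for every drift in the class, of the supremum of the cost over the class.

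All constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute. An *estimator* of a number is a random variable, generated by the algorithm, with that number as its mean. Bounds on estimators hold almost surely.

PROPOSITION 1 (Rejection sampling). *Let $p=\sum_ip_i$ be a probability density, with at most three terms. Suppose that $p_i(y)$ has an estimator in $[0,e_i(y)]$ of cost $c_i(y)$, where $e_i$ is a known multiple of a density that can be sampled and evaluated at cost $O(1)$. Then $p$ can be sampled exactly at cost $O(\sum_i\int e_i(1+c_i))$.*

PROOF. Choose $i$ with probability proportional to $\int e_i$, draw $y$ from the normalized $e_i$, and accept with probability $\hat p_i(y)/e_i(y)$. One trial outputs $y$ with subdensity $p(y)/\sum_i\int e_i$. Repeat until acceptance and apply Wald's identity. □

For given $x,y,T$, put
$$F[U]=\mathrm E\exp\Big\{-\int_0^TU(\omega_t)\,dt\Big\},$$
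where $\omega$ is a Brownian bridge of length $T$ from $x$ to $y$. For $y>x$, define $F^*[U]$ in the same way, with $y-\omega$ a three-dimensional Bessel bridge from $y-x$ to $0$. We need three standard estimators. The first two are Poisson estimators [2, 4].

(a) If $a\le U\le b$, then $F[U]$ and $F^*[U]$ have estimators in $[0,e^{-aT}]$ of cost $O(1+(b-a)T)$. Take $e^{-aT}\prod_i(b-U(\omega_{t_i}))/(b-a)$, over a Poisson process of rate $b-a$.

(b) If a real $z$ has an estimator $Z\in[-b,b]$ of cost $O(1)$, then $e^z$ has one in $[0,e^b]$ of cost $O(1+b)$. Take $e^b\prod_{i\le N}(b+Z_i)/(2b)$, with $N\sim\mathrm{Poisson}(2b)$ and independent copies $Z_i$.

(c) If a complex $z$ has an estimator with $|Z|\le2/3$ and cost $O(1)$, then $\log(1+z)$ has one bounded by 3, of cost $O(1)$. Draw $n\ge1$ with probability $\pi_n=\frac14(\frac34)^{n-1}$ and take $(-1)^{n+1}Z_1\cdots Z_n/(n\pi_n)$.

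**3. The Long-Step Algorithm.** A *step of length $T$* is an exact draw from the transition density $p_T(x,\cdot)$ of (1). Let $g_T$ be the $\mathcal N(0,T)$ density, and write throughout
$$h=y-x,\qquad \Delta=A(y)-A(x)-h.$$
As in [5], the Girsanov and Itô formulas give

$$(3)\qquad p_T(x,y)=g_T(h)\,e^{A(y)-A(x)}F[V]=g_T(h-T)\,e^{\Delta}F[V-\tfrac12].$$

For $v>0$ the process $vX_{t/v^2}$ has drift $\alpha(\cdot/v)/v$, and its function $V$ is $V(\cdot/v)/v^2$. This rescaling preserves $lk_2$ and $\rho$, so we may assume that $k_2=1/2$.

3.1. *Short steps.* We first record what the known methods give.

PROPOSITION 2. (i) *If $V\le1/2$, then $|\alpha|\le1$.*

(ii) *Under Condition 1 with $k_2=1/2$, a step of length $T$ with $RT\le1$ costs $O(1)$.*

(iii) *If $\alpha\in C^1$ and $|\alpha|\le1$, a step of length $T$ costs $O(1+T)$.*

The proof is in the Appendix. Part (ii) is the method of [5, 2], with the cost of proposing the endpoint included. Part (iii) adapts the randomized parametrix and midpoint recursion of [6]. We give the argument to check that no bound on $\alpha'$ enters.

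3.2. *A contour integral for the density.* The next condition is local, so that it can also serve in Section 5.

CONDITION 2. *The function $q$ is continuous on $\mathbf R$, can be evaluated at cost $O(1)$, and satisfies $|q|\le\eta\le1/100$. On $[x,x+3T/2]$ we have $q=V-1/2$ and $0\le\alpha\le2$. Finally, $T/2\le h\le3T/2$.*

Assume Condition 2 and define
$$\bar p=g_T(h-T)e^\Delta F[q],\qquad \bar f=\frac hT\,g_T(h-T)e^\Delta F^*[q].$$
When $q=V-1/2$ everywhere, $\bar p$ equals $p_T(x,y)$, and $\bar f$ is the density at $T$ of the passage time from $x$ to $y$ ([8], Proposition 1.1).

For $\operatorname{Re}w>1/4$ define a random function $Z_w(z)$ recursively. Draw $t$ from the exponential law of mean 2 and put
$$Z_w(z)=2e^{-(2w-1/2)t}\times\begin{cases}\frac83\,q(z-t)&\text{with probability }3/4,\\[2pt] -4Z'_w(z-t)Z''_w(z-t)&\text{with probability }1/4,\end{cases}$$
where $Z',Z''$ are independent copies. This is a branching representation of a quadratic equation, of the kind used in [9].

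The tree does not depend on $w$ and has mean offspring $1/2$, so it costs $O(1)$. By induction over the tree, $Z_w(z)$ is holomorphic in $w$ and $|Z_w(z)|\le6\eta$, because $16\eta/3$ and $8(6\eta)^2$ are both at most $6\eta$. Its mean $\zeta_w(z)$ satisfies $\zeta_w(z)=\int_0^\infty e^{-2wt}(2q-\zeta_w^2)(z-t)\,dt$. Hence it solves the Riccati equation

$$(4)\qquad \zeta_w'+2w\zeta_w+\zeta_w^2=2q.$$

Using $z+t$ in place of $z-t$ gives a function $\tilde\zeta_w$ with the same bound, which solves (4) with the sign of the derivative reversed. Now set
$$S(w)=\tfrac T2(w^2-1)-h(w-1)+\Delta\Big(1-\frac1w\Big),\qquad \Psi(w)=\int_x^y\zeta_w-\frac\Delta w+\Lambda(w).$$
Here $\Lambda(w)=\log\{1+(\zeta_w(y)+\tilde\zeta_w(y))/(2w)\}$ when we treat $\bar p$, and $\Lambda(w)=-\log w$ when we treat $\bar f$.

PROPOSITION 3. *Under Condition 2, for every real $w_0\ge1/3$, each of $\bar p$ and $\bar f$ equals the corresponding integral*

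$$(5)\qquad \frac1{2\pi}\int_{\mathbf R}\exp\{S(w_0+i\xi)-\Psi(w_0+i\xi)\}\,d\xi .$$

This is proved in the Appendix. The function $S$ is known from two values of $A$. The obvious estimator of $\Psi$ has size $\eta T$. The fourth power in (2) comes from reducing this size to $1+\eta^2T$.

PROPOSITION 4 (Quadratic remainder). *Under Condition 2 there is a random function $\hat\Psi$ on $\operatorname{Re}w\ge1/3$, real for real $w$, with mean $\Psi$. Its values at any two points can be generated jointly at cost $O(1)$, and*
$$|\hat\Psi(1)|\le C,\qquad |\hat\Psi(w)-\hat\Psi(w')|\le C(1+\eta^2T)\,|w-w'|.$$

PROOF. By (4), the functions
$$\psi_w(z)=\exp\int_0^z(w+\zeta_w),\qquad\tilde\psi_w(z)=\exp\Big\{-\int_0^z(w+\tilde\zeta_w)\Big\}$$
solve $\psi''=(w^2+2q)\psi$. On $[x,x+3T/2]$ the function $e^A$ solves this equation with $w=1$. The two Wronskians
$$e^A\tilde\psi_1(1+\alpha+\tilde\zeta_1),\qquad \psi_1\tilde\psi_1(2+\zeta_1+\tilde\zeta_1)$$
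are therefore constant there. Taking the logarithm of their ratio gives

$$(6)\qquad \int_x^y\zeta_1-\Delta=\Big[\log\frac{1+\alpha+\tilde\zeta_1}{2}-\log\frac{2+\zeta_1+\tilde\zeta_1}{2}\Big]_x^y=:\beta .$$

Each logarithm has the form $\log(1+z)$, where $z$ has an estimator bounded by $1/2+3\eta\le2/3$. By (c), $\beta$ has a bounded estimator of cost $O(1)$.

Next integrate (4) over $[x,y]$, as in the derivation of trace identities [10], once at $w$ and once at $1$. Subtraction removes $\int q$ and leaves

$$(7)\qquad \int_x^y\zeta_w-\frac\Delta w=\frac1{2w}\Big\{\int_x^y(\zeta_1^2-\zeta_w^2)+[\zeta_1-\zeta_w]_x^y+2\beta\Big\}.$$

Estimate the integral on the right by $h(Z_1'Z_1''-Z_w'Z_w'')$, using two independent trees at a uniform point of $[x,y]$. This estimator is bounded by $72\eta^2h$ and vanishes at $w=1$. Estimate the boundary terms by further trees. In the case of $\bar p$, estimate $\Lambda$ by (c).

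The resulting random function is holomorphic on $\operatorname{Re}w>1/4$ and bounded there by $C(1+\eta^2T)$. At $w=1$ it is bounded by $C$. Cauchy's inequality gives the Lipschitz bound on $\operatorname{Re}w\ge1/3$. In the case of $\bar f$ we add the known function $-\log w$, which is 3-Lipschitz there and vanishes at 1. □

Identity (6) holds on every subinterval of $[x,x+3T/2]$. For $z,z'$ in that interval it follows that

$$(8)\qquad |A(z')-A(z)-(z'-z)|\le6\eta|z'-z|+C.$$

3.3. *Constructing the long step.* Rejection sampling needs a nonnegative estimator, whereas the integrand in (5) oscillates. We pass the contour through an approximate saddle point of $S$. The integral is then concentrated on $|\xi|=O(T^{-1/2})$, where $\hat\Psi$ is nearly constant provided $\eta^2\sqrt T$ is small.

PROPOSITION 5. *There are absolute constants $\eta_0\in(0,1/100]$ and $c_0>0$ with the following property. Suppose that Condition 2 holds, $\eta\le\eta_0$ and $\eta^{-1}\le T\le c_0\eta^{-4}$. Put*
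$$d=h-\Delta-T,\qquad m=A(x+T)-A(x).$$

(i) *Both $\bar p$ and $\bar f$ have estimators in $[0,CT^{-1/2}e^{-d^2/(3T)}]$ of cost $O(1+|d|/\sqrt T)$.*

(ii) *So does $\bar p+r$, for any real $r$ with an estimator of cost $O(1)$ bounded by $e^{-2T}$.*

(iii) *We have $T^{-1/2}e^{-d^2/(3T)}\le Cg_{2T}(h-m)$ and $|d|\le2|h-m|+\sqrt T$.*

The estimators are constructed in the Appendix. They deal with the *central region* $|h-T|\le T/2$, by means of the proposal $\mathcal N(m,2T)$ for $h$.

The *outer region* $|h-T|>T/2$ needs care, because a small $R$ does not force $\alpha$ to be nearly constant. For example, $\alpha=\tanh$ has $V\equiv1/2$. However, if $k_1>0$ then $\alpha'=2V>0$ at any zero of $\alpha$. So $\alpha$ has at most one zero, and is negative to its left and positive to its right.

PROPOSITION 6 (Long step). *Assume Condition 1 with $k_2=1/2$ and $R=\eta\in(0,\eta_0]$. Let $T\le c_0\eta^{-4}$, and suppose that*

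$$(9)\qquad \alpha(x-2\eta T)\ge0\quad\text{or}\quad\alpha(x+2\eta T)\le0 .$$

*Then a step of length $T$ from $x$ costs $O(1)$.*

PROOF. By Proposition 2(ii) we may assume $T\ge1/\eta$. By reflection we may assume the first alternative in (9), so that $0\le\alpha\le1$ on $[x-2\eta T,\infty)$. In the central region use Proposition 5 with $q=V-1/2$ and envelope $Cg_{2T}(h-m)$.

In the outer region use (3) and (a), at cost $O(1+\eta T)$. Since
$$A(y)-A(x)\le A(y)-A(x-2\eta T)\le|h+2\eta T|,$$
this estimator is at most $e^{3\eta T}g_T(h-T)+e^{-\eta T}g_T(h+T)$. In that region $g_T(h-T)\le\sqrt2e^{-T/16}g_{2T}(h-T)$. As $\eta\le1/64$, an envelope is
$$e^{-\eta T}\{\sqrt2\,g_{2T}(h-T)+g_T(h+T)\}.$$
Its mass times $1+\eta T$ is bounded, so Proposition 1 applies. □

Near the zero of $\alpha$, condition (9) forces shorter steps. Four step lengths suffice, however small $\eta$ is. Let $L=\max\{10,c_0^{-1/3}\}$, suppose that $0<\eta\le\eta_1:=\min\{\eta_0,1/L\}$, and put
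$$T_1=1/\eta,\qquad T_{j+1}=T_j/(L\eta),\quad j=1,2,3.$$
Then $T_1\le\dots\le T_4=L^{-3}\eta^{-4}\le c_0\eta^{-4}$.

LONG-STEP ALGORITHM

1. SET $t=0$ AND LET $x$ BE THE STARTING POINT.
2. FIND THE LARGEST $j\in\{2,3,4\}$ FOR WHICH (9) HOLDS WITH $T=T_j$. IF THERE IS NONE, SET $j=1$.
3. SET $T=\min\{T_j,\,l-t\}$.
4. UPDATE $x$ BY A STEP OF LENGTH $T$, USING PROPOSITION 2(ii) IF $j=1$ AND PROPOSITION 6 OTHERWISE.
5. SET $t=t+T$. IF $t<l$ GO TO 2, ELSE OUTPUT $x$.

Each step length is chosen before the step is taken. By the Markov property, the output has exactly the law of $X_l$.

**4. Efficiency and optimality.** For the lower bound we hide delays in disjoint cells, in such a way that $A$ carries no trace of a delay outside its cell. Drawing $X_l$ then amounts to counting the delays. Reductions to counting bumps go back to Bakhvalov's work on randomized quadrature [1]. Write $\tau_\gamma=\inf\{t:X_t=\gamma\}$.

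PROPOSITION 7 (Lower bound). *There is an absolute $a_0>0$ such that, for all $a\in(0,a_0]$ and $l>0$, some finite family of $C^\infty$ drifts satisfying*
$$|\alpha-1|\le Ca\le\tfrac12,\qquad|V-\tfrac12|\le Ca,\qquad|\alpha'|\le Ca^5$$
*has the following property. Suppose that, for every drift in the family, the output of an algorithm is within total variation distance $1/4$ of the law of $X_l$. Then for one of these drifts the algorithm makes at least $cla^4-1$ evaluations on average. This holds even if an evaluation returns $A$ and all its derivatives, and it also holds with $\tau_l$ in place of $X_l$.*

*If evaluations return the derivatives of $A$ but not $A$ itself, the statement holds with $a^3$ in place of $a^5$ and $cla^2-1$ in place of $cla^4-1$.*

The family is constructed in the Appendix. We can now prove the main result.

THEOREM 1. *Let $0<t_1<\dots<t_n=l$. Over the drifts satisfying Condition 1, the optimal cost of drawing $(X_{t_1},\dots,X_{t_n})$ is*
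$$\asymp\ n+l\,k_2\,\rho^4,\qquad\rho=\min\{1,R/k_2\}.$$
*Any algorithm that draws $X_l$ to within total variation distance $1/4$, for all these drifts, needs at least $clk_2\rho^4-1$ expected evaluations in the worst case.*

PROOF. *Upper bound.* By the Markov property it suffices to treat $n=1$ with an arbitrary starting point. Take $k_2=1/2$ and $\eta=R$. If $\eta=0$, use Proposition 2(ii). If $\eta>\eta_1$, use Proposition 2(i) and (iii). Otherwise run the Long-Step Algorithm. Each of its steps costs $O(1)$ given the past, so we need only count steps.

If $\alpha$ has no zero, then $j=4$ at every step. If it has a zero $z_0$, then $A$ is minimal there, and $A(y)-A(x)\le|y-z_0|$ for all $x,y$. By (3), for every $x$ and every $T\ge T_1$,
$$\mathrm P_x\big[\,|X_T-z_0|<2T/L\,\big]\le e^{2T/L-(1/2-\eta)T}\le e^{-T/4}\le\tfrac12 .$$
Since $2T_j/L=2\eta T_{j+1}$, a full step at level $j$ leads to level at least $\min\{j+1,4\}$ with probability at least $1/2$. Hence, from any state, the next four steps include either a full step of length $T_4$ or the final step with probability at least $1/8$. The expected number of steps is at most $32(1+l/T_4)=O(1+l\eta^4)$.

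*Lower bound.* The output alone costs $n$. For $\rho>0$, rescale so that $k_2(1-\rho/2)=1/2$. Then $1/2\le k_2\le1$, and $[k_1,k_2]$ contains $[\frac12-\frac\rho4,\frac12+\frac\rho4]$. Apply Proposition 7 with $a$ a small absolute multiple of $\rho$. □

The last part of Proposition 7 shows that the primitive is essential. Without it, at least $clk_2\rho^2-1$ evaluations are needed.

**5. Applying the Long-Step Algorithm.** The example studied in [5] is $\alpha=\sin$. Consider the tilted drift $\alpha(z)=v+\sin z$ with $v\ge1$. We may take $2k_2=(v+1)^2+1$ and $2k_1=(v-1)^2-1$, so $R=2v+1$. The bound of [5] is of order $1+lv$ and increases with the tilt. Theorem 1 gives the cost $O(1+l/v^2)$, which decreases.

Long steps also help when $\rho$ is not small, as long as the drift varies slowly.

THEOREM 2. *Let $0<\nu\le1$. Over the $C^1$ drifts with $1/2\le\alpha\le2$ and $|\alpha'|\le\nu$, the optimal cost of drawing $X_l$ is $\asymp1+l\nu^{4/5}$. The lower bound remains true if a total variation error of $1/4$ is allowed.*

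The proof, given in the Appendix, truncates $V$ far from the current position and corrects exactly for the truncation.

To apply the theorem, let $0<\varepsilon\le1$ and consider

$$(10)\qquad dY_t=b(Y_t)\,dt+\varepsilon\,dB_t,\qquad Y_0=0,$$

where $b\in C^1$, $1/2\le b\le2$ and $|b'|\le1$. The process $\varepsilon^{-2}Y_{\varepsilon^2t}$ solves (1) with $\alpha(z)=b(\varepsilon^2z)$, so we take $\nu=\varepsilon^2$ and $l=\varepsilon^{-2}$. Given point values of $b$, $b'$ and $\int b$, the optimal cost of drawing $Y_1$ is therefore $\asymp\varepsilon^{-2/5}$. For this class, Proposition 6 of [5] gives order $\varepsilon^{-2}$.

**6. Exact simulation of hitting times.** In [5], $\tau_\gamma$ is found by extending the skeleton until the level is crossed. Herrmann and Zucca [8] propose the passage time directly. When $k_1\ge k_2/2$, combining their space splitting with their inverse Gaussian proposal gives a cost of order $1+\gamma\sqrt{k_2}\,\rho$. Here too the correct power of $\rho$ is the fourth.

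THEOREM 3. *Let $\gamma>0$ and $k_1\ge k_2/2$. Over the positive drifts satisfying Condition 1, the optimal cost of drawing $\tau_\gamma$ is $\asymp1+\gamma\sqrt{k_2}\,\rho^4$. The lower bound remains true if a total variation error of $1/4$ is allowed.*

PROOF. The lower bound follows from Proposition 7 as in Theorem 1, since the drifts there are positive.

For the upper bound take $k_2=1/2$ and $\eta=R\le1/4$, so that $0<\alpha\le1$. The time $\tau_\gamma$ is finite, and is the sum of independent passage times across consecutive intervals. Consider one interval $[x,y]$, of length $h$. Let $f_\mu(T)=(h/T)g_T(h-\mu T)$ be the inverse Gaussian density of mean $h/\mu$, which can be sampled at cost $O(1)$ [7]. Since $\Delta\le0$, (a) gives an estimator of the passage density, of cost $O(1+\eta T)$, bounded by

$$(11)\qquad e^{\eta T}f_1(T)=\exp\{(1-\mu)h-\tfrac12(1-\mu^2)T+\eta T\}\,f_\mu(T),\qquad\mu>0.$$

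If $\eta h\le2$, take $\mu=\sqrt{1-2\eta}$. Then (11) is at most $e^4f_\mu$, and Proposition 1 gives cost $O(1)$. This settles the cases $\eta=0$ and $\eta>\eta_0$.

Now let $0<\eta\le\eta_0$ and $2/\eta<h\le c_0\eta^{-4}/2$. We use three regions.

- For $2h/3\le T\le2h$, Proposition 5(i) gives the envelope $Cg_{3h}(T-h+\Delta)$, with cost $O(1+|T-h+\Delta|/\sqrt h)$.
- For $T>2h$, (11) is at most $e^{-h/8}f_{3/4}(T)$.
- For $T<2h/3$, (11) is at most $e^{-h/24}f_{5/4}(T)$.

Proposition 1 again gives cost $O(1)$. Thus $\lceil2\gamma\eta^4/c_0\rceil$ intervals suffice, each at bounded cost. □

**7. Extensions and conclusions.** The range of $(\alpha^2+\alpha')/2$ does not by itself determine the cost of exact simulation. Its position matters too, and (2) accounts for both. For each of the three problems treated here, exactness costs only a constant factor more than total variation error $1/4$.

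The long step returns less than the Exact Algorithm does. It gives the process at times chosen in advance, and the path between those times is not in general a Brownian bridge. We have not treated the running maximum. Our constants are absolute but have not been optimized, and we make no claim about running times in practice.

Two questions remain. One is whether the lower bound of order $lk_2\rho^2$, for algorithms without access to $A$, is attained over the whole class. The other is whether a potential gives a similar gain for gradient drifts in higher dimensions, where we have no analogue of (7).

## APPENDIX

PROOF OF PROPOSITION 2. (i) We have $(e^A)''=2Ve^A\le e^A$. By variation of constants, for all real $h$,
$$0<e^{A(x+h)-A(x)}\le\cosh h+\alpha(x)\sinh h .$$
Letting $h\to\pm\infty$ gives $|\alpha(x)|\le1$.

(ii) By this inequality, (3) and (a), $p_T(x,y)$ has a nonnegative estimator of cost $O(1)$ bounded by
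$$e^{RT}\Big\{\frac{1+\alpha(x)}2g_T(h-T)+\frac{1-\alpha(x)}2g_T(h+T)\Big\}.$$
Apply Proposition 1.

(iii) It suffices to treat $T\le t_0$, for a small absolute $t_0\le1$. Iterating Duhamel's formula gives
$$p_T(x,y)=g_T(h)+\sum_{n\ge1}\iint g_{s_0}(z_1-x)\prod_{i=1}^n\alpha(z_i)\frac{z_{i+1}-z_i}{s_i}\,g_{s_i}(z_{i+1}-z_i)\,dz\,ds,$$
where $z_{n+1}=y$ and $s$ ranges over the simplex $s_0+\dots+s_n=T$. We have $g_s\le2g_{2s}$ and $|z|s^{-1}g_s(z)\le2s^{-1/2}g_{2s}(z)$.

Draw $n$ with probability $2^{-n}$, draw $s/T$ from the Dirichlet$(1,\frac12,\dots,\frac12)$ law, and draw the $z_i$ from the Gaussian bridge with kernels $g_{2s_i}$. The importance weight is an estimator of $p_T(x,y)-g_T(h)$, of cost $O(1)$, bounded by
$$g_{2T}(h)\,\sup_{n\ge1}\frac{2^{2n+1}(\pi T)^{n/2}}{\Gamma(1+n/2)}\le C\sqrt T\,g_{2T}(h).$$

Let $e_T(h)=T^{-1/2}e^{-|h|/\sqrt T}$. Then $g_T\le\frac23e_T$ and $g_{2T}\le Ce_T$. For small $t_0$ it follows that $p_T\le e_T$ everywhere. It also follows that, for $|h|\le12\sqrt T$, the weight is at most $g_T(h)/2$ in absolute value. For these $h$ we therefore have an estimator of $p_T/e_T$ in $[0,1]$.

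For $|h|>12\sqrt T$, direct integration gives
$$\frac{(e_{T/2}*e_{T/2})(h)}{e_T(h)}=\Big(\frac{2|h|}{\sqrt T}+\sqrt2\Big)e^{-(\sqrt2-1)|h|/\sqrt T}\le\frac14 .$$
With this probability, draw $z$ with density proportional to $e_{T/2}(z-x)e_{T/2}(y-z)$, which is flat between $x$ and $y$ and exponential outside. Then return the product of independent recursive estimators for $(x,z,T/2)$ and $(z,y,T/2)$. Otherwise return 0.

The recursion has mean offspring at most $1/2$, so it costs $O(1)$. Its mean takes values in $[0,1]$. So does $p_T/e_T$, which satisfies the same recursion by the Chapman–Kolmogorov equation. The supremum $\epsilon$ of their absolute difference, over all $x,y$ and $T\le t_0$, thus satisfies $\epsilon\le\frac14\cdot2\epsilon$. Hence $\epsilon=0$, and Proposition 1 applies with envelope $e_T$. □

PROOF OF PROPOSITION 3. Fix $x<y$ and $q$, and regard $T$ as a variable. The solutions $\psi_w$ and $\tilde\psi_w$ defined in the proof of Proposition 4 decay at $-\infty$ and $+\infty$, respectively, because $6\eta<1/4$. For large real $\lambda=w^2/2$, the Feynman–Kac formulas for the Green function and for the passage time give
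$$\int_0^\infty e^{-\lambda T}g_T(h)F[q]\,dT=\frac{2\psi_w(x)\tilde\psi_w(y)}{\psi_w'\tilde\psi_w-\psi_w\tilde\psi_w'}=\frac{2\exp\{-wh-\int_x^y\zeta_w\}}{2w+\zeta_w(y)+\tilde\zeta_w(y)},$$
$$\int_0^\infty e^{-\lambda T}\frac hTg_T(h)F^*[q]\,dT=\frac{\psi_w(x)}{\psi_w(y)}=\exp\Big\{-wh-\int_x^y\zeta_w\Big\}.$$
Both right-hand sides have the form $w^{-1}\exp\{-wh-\int_x^y\zeta_w-\Lambda(w)\}$. They are holomorphic for $\operatorname{Re}w>1/4$, and bounded there by $e^{-h\operatorname{Re}w}$ times a constant depending on $h$.

The functions being transformed are continuous in $T$, so they equal their absolutely convergent Bromwich integrals. The same bound, together with the factor $e^{\lambda T}$, allows the Bromwich line to be moved to the parabola $\lambda=(w_0+i\xi)^2/2$, on which $d\lambda=iw\,d\xi$. Multiplying by $e^{h+\Delta-T/2}$ gives (5). □

PROOF OF PROPOSITION 5. Let $\theta=1/100$. Note that $(1+\eta^2T)/\sqrt T\le\sqrt{\eta_0}+\sqrt{c_0}$. We may therefore fix $\eta_0$ and $c_0$ so that each of the finitely many $O(\eta)$ terms below is at most $\theta$, and each $O(1+\eta^2T)$ term is at most $\theta\sqrt T$. In particular, $\hat\Psi$ is $\theta\sqrt T$-Lipschitz.

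(i) By (8) and $\eta T\ge1$, we have $|\Delta|\le C\eta T$. Put
$$u=h/T,\qquad w_0=u-\frac{\Delta}{Tu^2},\qquad s=\sqrt T(w_0-1).$$
Then $w_0=u+O(\eta)\in[2/5,2]$. Since $S'(w)=Tw-h+\Delta/w^2$, we get $S'(w_0)=\Delta(w_0^{-2}-u^{-2})=O(\eta^2T)$. Thus

$$(12)\qquad |S'(w_0)|\le\theta\sqrt T,\qquad |S''(w)-T|\le\theta T\quad\text{for }\operatorname{Re}w\ge1/3 .$$

Also $S(1)=0$ and $S'(1)=-d$. Taylor's formula about $w_0$ now gives

$$(13)\qquad \big|S(w_0)+\tfrac12s^2\big|\le\theta|s|+\tfrac12\theta s^2,\qquad \big|d/\sqrt T-s\big|\le\theta(1+|s|).$$

After the substitution $\xi=t/\sqrt T$, the integral (5) becomes

$$(14)\qquad (2\pi T)^{-1/2}e^{S(w_0)}\,e^{-\Psi(w_0)}\,J,\qquad J=\int g_1(t)e^{D(t)}\,dt,$$

where
$$D(t)=(S-\Psi)(w_0+it/\sqrt T)-(S-\Psi)(w_0)+t^2/2.$$
The number $J$ is real, since (5) and the other factors in (14) are real. Replace $\Psi$ in both places by a single realization of $\hat\Psi$. By (12), this gives an estimator of $D(t)$ with
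$$|\hat D(t)|\le2\theta|t|+\tfrac12\theta t^2\le2\theta(1+t^2).$$

Draw $t\sim\mathcal N(0,2)$, draw $n\ge1$ with probability $2^{-n}$, and use independent copies of $\hat D(t)$ to form
$$\hat J=1+\operatorname{Re}\Big\{\sqrt2\,e^{-t^2/4}\,\frac{2^n}{n!}\prod_{i=1}^n\hat D_i(t)\Big\}.$$
This has mean $J$ and cost $O(1)$. Moreover,
$$|\hat J-1|\le\sqrt2e^{-t^2/4}\big(e^{4\theta(1+t^2)}-1\big)\le0.06\,(1+t^2)e^{-0.21t^2}\le\tfrac12 .$$

Next, $|\hat\Psi(w_0)|\le b:=C+\theta|s|$. By (b), $e^{-\Psi(w_0)}$ has an estimator in $[0,e^b]$ of cost $O(1+|s|)$. Insert this estimator and an independent $\hat J$ into (14). The result is nonnegative, and by (13) it is at most
$$CT^{-1/2}\exp\{-\tfrac12(1-\theta)s^2+2\theta|s|\}\le CT^{-1/2}e^{-d^2/(3T)}.$$
By (13) again, its cost is $O(1+|d|/\sqrt T)$.

(ii) Adding $r$ to (14) amounts to adding $\sqrt{2\pi T}\,e^{-S(w_0)}e^{\Psi(w_0)}r$ to $J$. Estimate $e^{\Psi(w_0)}$ by (b), and $r$ independently. Since $|s|\le\sqrt T$, (13) gives $-S(w_0)+b\le T+C$. The added estimator is thus bounded by $C\sqrt Te^{-T}$, which is at most $1/2$ for small $\eta_0$. The modified $\hat J$ lies in $[0,2]$, and we conclude as before.

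(iii) By (8), $|m-T|\le6\eta T+C$. Also $h-m-d=A(y)-A(x+T)-(h-T)$, so (8) gives
$$|h-m-d|\le6\eta|h-T|+C\le6\eta|h-m|+C(1+\eta^2T)\le\theta(|h-m|+\sqrt T).$$
Both claims follow, since $(1-\theta)^2/3>1/4$. □

PROOF OF PROPOSITION 7 (Lower bound). Fix a nonzero smooth function $\chi$, supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Let $a\le1/4$, $\ell=a^{-4}$ and $n=\lfloor l/(2\ell)\rfloor$. By decreasing $c$, we may assume that $n$ exceeds any given absolute constant. For $\xi\in\{0,1\}^n$ define
$$\sigma(z)=1+a\sum_{j=0}^{n-1}\xi_j\,\chi(z/\ell-j),\qquad \alpha=\sigma+\frac{\sigma'}{2\sigma}.$$
These drifts satisfy the stated bounds when $a_0$ is small.

Their primitive is $A(z)=\int_0^z\sigma+\frac12\log\sigma(z)$. Because $\int\chi=0$, the restriction of $A$ to the cell $[j\ell,(j+1)\ell]$ depends on $\xi_j$ alone, and $A(z)=z$ off the cells. An evaluation therefore reveals at most one coordinate of $\xi$.

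*The output detects the number of bumps.* Let $H(z)=\int_0^z1/\sigma$. Then $\frac12H''+\alpha H'=1$, so
$$H(X_t)=t+M_t,\qquad M_t=\int_0^t\frac{dB_s}{\sigma(X_s)}.$$
For $z\ge n\ell$ we have $H(z)=z+\delta|\xi|$, where $|\xi|=\sum_j\xi_j$ and
$$\delta=\ell\int_0^1\Big(\frac1{1+a\chi}-1\Big)=\ell a^2\int_0^1\frac{\chi^2}{1+a\chi}\in[c\sqrt\ell,\ \ell\,].$$
Since $H$ is increasing and $l-\delta n/2\ge n\ell$,
$$\{X_l\ge l-\delta n/2\}=\{M_l\ge\delta(|\xi|-n/2)\},$$
$$\{\tau_l\le l+\delta n/2\}=\{M_{\tau_l}\ge\delta(|\xi|-n/2)\}.$$
As $\alpha\ge1/2$, the time $\tau_l$ is integrable, and optional stopping gives $\mathrm E\tau_l=H(l)\le2l$. Given $\xi$, both $M_l$ and $M_{\tau_l}$ thus have mean zero and variance at most $8l\le C\delta^2n$.

Let $\mathrm P_\pm$ make the $\xi_j$ independent Bernoulli variables with parameter $\frac12\pm K/\sqrt n$, where $n\ge16K^2$. With $M$ equal to either $M_l$ or $M_{\tau_l}$, the variable $M/\delta-|\xi|+n/2$ has mean $\mp K\sqrt n$ and variance at most $Cn$. By Chebyshev's inequality, for a large absolute $K$, each event above has probability at most $0.05$ under $\mathrm P_+$ and at least $0.95$ under $\mathrm P_-$. The two laws of the algorithm's output are therefore at total variation distance at least $0.9-2\cdot\frac14=0.4$.

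*Few evaluations cannot detect it.* Suppose that the algorithm makes at most $N$ evaluations on average for every $\xi$. Stop it if it attempts more than $10N$. By Markov's inequality this changes each output law by at most $0.1$, so the distance remains at least $0.2$.

The coordinates of $\xi$, listed in the order in which they are first examined, are independent Bernoulli variables under each of $\mathrm P_\pm$. The stopped output is a function of the algorithm's own randomness and the first $\lfloor10N\rfloor$ of these variables. Each contributes at most $CK^2/n$ to the Kullback–Leibler divergence. Pinsker's inequality gives $0.04\le CNK^2/n$. Hence $N$ is at least a constant multiple of $n\asymp la^4$.

*Without the primitive.* Take instead a nonzero $\chi$ with $-1\le\chi\le0$, and $\ell=a^{-2}$. The values of $\alpha$ and its derivatives at a point still depend on at most one coordinate. Now $|\alpha'|\le Ca^3$ and $\delta=\ell a\int|\chi|/(1+a\chi)\in[c\sqrt\ell,\ell\,]$. The rest of the argument is unchanged, with $n\asymp la^2$. □

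PROOF OF THEOREM 2. For the lower bound, apply Proposition 7 with $a$ a small absolute multiple of $\nu^{1/5}$. The upper bound has three parts.

*A correction for truncation.* Let $T\ge1$. Suppose that $|U_1|,|U_2|\le10$, and that $U_1=U_2$ within distance $5T$ of the segment between $x$ and $y$. We claim that $F[U_1]-F[U_2]$ has an estimator of cost $O(1)$, bounded by $e^{-3T}$, which is nonnegative if $U_1\le U_2$. Indeed,
$$F[U_1]-F[U_2]=\int_0^T\mathrm E\Big[(U_2-U_1)(\omega_t)\exp\Big\{-\int_0^tU_1(\omega_s)\,ds-\int_t^TU_2(\omega_s)\,ds\Big\}\Big]dt .$$
Draw $t$ uniformly. Draw $\omega_t$ from the Gaussian law with the correct mean and twice the correct variance. The correct variance is at most $T/4$, so the likelihood ratio is at most $\sqrt2e^{-25T}$ wherever $U_1\ne U_2$. Apply (a) to the two remaining bridges, at cost $O(T)$.

Carry out this procedure only with probability $1/T$, multiplying its result by $T$, and otherwise return 0. The cost is then $O(1)$, and the estimator is bounded by $20\sqrt2\,T^2e^{-15T}\le e^{-3T}$. This proves the claim.

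*Setting up a step.* Let $T_*=c_0^{1/5}(75\nu)^{-4/5}$, and divide $[0,l]$ into $\lceil4l/T_*\rceil$ equal steps. It suffices to show that each costs $O(1)$. At the start of a step, rescale with $v$ equal to the current value of the drift. In the new variables the step has length $T\le T_*$ and starts from a point $x$, with
$$\alpha(x)=1,\qquad\tfrac14\le\alpha\le4,\qquad|\alpha'|\le4\nu.$$
Writing $U=V-1/2$, we obtain
$$|U|\le10,\qquad|U(z)|\le10\nu(1+|z-x|),\qquad|\Delta|\le2\nu h^2.$$

Put $\eta=(c_0/T)^{1/4}$, so that $T=c_0\eta^{-4}$ and $75\nu T\le\eta$. Steps with $T$ below an absolute constant are covered by Proposition 2(iii), after rescaling. We may thus assume that $\eta\le\eta_0$ and $\eta T\ge1$.

*The two regions.* For $|h-T|\le T/2$, let $q$ be $U$ truncated to $[-\eta,\eta]$. Then $q=U$ on $|z-x|\le13T/2$, and Condition 2 holds. By (3), $p_T(x,y)=\bar p+r$, where
$$r=g_T(h-T)e^\Delta(F[U]-F[q]).$$
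Here $g_T(h-T)e^\Delta\le e^T$, so the claim gives an estimator of $r$ bounded by $e^{-2T}$. Proposition 5(ii) and (iii) supply the envelope $Cg_{2T}(h-m)$, with cost $O(1+|h-m|/\sqrt T)$.

For $|h-T|>T/2$, put $\eta_h=10\nu(1+|h|+5T)$ and $U_h=\max\{U,-\eta_h\}$. Then $U\le U_h$, with equality within distance $5T$ of the segment. Write $F[U]=F[U_h]+(F[U]-F[U_h])$. By (a) and the claim, $F[U]$ has an estimator in $[0,2e^{\eta_hT}]$ of cost $O(T)$. In this region $|h|\le3|h-T|$ and $1\le T\le2|h-T|$, so
$$\Delta+\eta_hT\le318\,\nu(h-T)^2\le\frac{(h-T)^2}{8T}.$$
By (3), the resulting estimator of $p_T(x,y)$ is at most
$$2g_T(h-T)e^{(h-T)^2/(8T)}\le3e^{-T/32}g_{2T}(h-T).$$
Since $Te^{-T/32}$ is bounded, Proposition 1 gives a step of cost $O(1)$. □

## REFERENCES

[1] BAKHVALOV, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* **31** (2015) 502–516.

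[2] BESKOS, A., PAPASPILIOPOULOS, O. and ROBERTS, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* **12** 1077–1098.

[3] BESKOS, A., PAPASPILIOPOULOS, O. and ROBERTS, G. O. (2008). A factorisation of diffusion measure and finite sample path constructions. *Methodol. Comput. Appl. Probab.* **10** 85–104.

[4] BESKOS, A., PAPASPILIOPOULOS, O., ROBERTS, G. O. and FEARNHEAD, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. Ser. B* **68** 333–382.

[5] BESKOS, A. and ROBERTS, G. O. (2005). Exact simulation of diffusions. *Ann. Appl. Probab.* **15** 2422–2444.

[6] BLANCHET, J., JIN, J. and LIU, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

[7] DEVROYE, L. (1986). *Non-Uniform Random Variate Generation*. Springer, New York.

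[8] HERRMANN, S. and ZUCCA, C. (2019). Exact simulation of the first-passage time of diffusions. *J. Sci. Comput.* **79** 1477–1504. Numbering as in arXiv:1705.06881.

[9] LE JAN, Y. and SZNITMAN, A. S. (1997). Stochastic cascades and 3-dimensional Navier–Stokes equations. *Probab. Theory Related Fields* **109** 343–366.

[10] ZAKHAROV, V. E. and FADDEEV, L. D. (1971). Korteweg–de Vries equation: A completely integrable Hamiltonian system. *Funct. Anal. Appl.* **5** 280–287.
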